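\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathrm{I}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Lr}{\Lambda_\rho}
\newcommand{\Ls}{\Lambda_\sigma}

\begin{document}

\title{Error-Minimizing Measurements and Their Acceptance in Postselected
Symmetric Discrimination of Two Quantum States: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
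In postselected discrimination of two quantum states, a measurement may decline
to answer. Its error is conditioned on an answer being given, and the probability
of an answer is its acceptance. Gupta and Gupta characterized the measurements
with the least postselected symmetric error and found the largest acceptance among
them. We give a short, self-contained proof of these results for any two
finite-dimensional states with positive prior probabilities. One identity expresses
the excess error, up to a positive factor, as a sum of two nonnegative traces.
Hence a measurement is error minimizing exactly when its two conclusive operators
are supported in two fixed kernels. This holds whether or not the states have the
same support, and it needs no duality theory. Computing the kernels gives the
parameterization of these measurements and the maximum acceptance. As in the
original work, the maximum is in closed form except for equal supports at one
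critical prior, where it is an optimization problem. At that prior we also supply
boundary measurements that the original parameterization omits for singular states.
\end{abstract}

\textit{Index Terms---}quantum state discrimination, postselection, inconclusive
outcome, acceptance, maximum confidence.

\section{Introduction}

Quantum state discrimination is the task of deciding, from a measurement, which of
two known states $\rho$ and $\sigma$ was prepared. In its one-shot symmetric form,
a single copy is available and the two kinds of error are averaged with the prior
probabilities. If an answer is compulsory, the least error is given by the
Helstrom--Holevo theorem \cite{helstrom}, and it is positive for non-orthogonal
states.

A third, inconclusive outcome can make the answers more reliable. Unambiguous state
discrimination (USD) \cite{ivanovic,dieks,peres,rudolph} requires every answer to
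be correct, which is impossible when the states have the same support. Postselected
state discrimination (PSD) instead minimizes the probability of error given an
answer. Fiur\'a\v{s}ek and Je\v{z}ek \cite{fj} found this minimum, in the form of
a maximal relative success rate. Regula, Lami and Wilde \cite{rlw} expressed it
through the Thompson metric.

The main result of Gupta and Gupta \cite[Theorems 1 and 2]{gg} is a description of
\emph{all} measurements that attain the minimum for states of equal support. From
it they obtain the maximum acceptance \cite[Theorems 3 and 4]{gg}, and they treat
unequal supports by a separate argument \cite[Theorems 5--7]{gg}. Their later paper
on the asymmetric problem \cite{gg2} reuses the same tools. Closely related
conditions had appeared in work on maximum-confidence measurements
\cite{croke,herzog09,lee} and on discrimination with a fixed rate of inconclusive
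results \cite{fj,herzog15}. Table~\ref{tab:prior} compares the arguments.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.08\linewidth}|p{0.24\linewidth}|p{0.58\linewidth}|}
\hline
\textbf{Ref.}&\textbf{Setting}&\textbf{Route to the optimal measurements}\\
\hline\hline
\cite{fj,herzog15}&$n$ states, invertible average state&
Introduce an operator multiplier and a scalar multiplier for a fixed inconclusive
rate, derive optimality conditions, and specialize them to large rates.\\ \hline
\cite{herzog09}&Two states, invertible average state&
Conjugate and normalize each measurement operator, and find the maximizers of each
confidence in an eigenbasis. Then maximize a convex combination of the
confidences.\\ \hline
\cite{gg}&Two states, equal and unequal supports treated separately&
Conjugate and normalize, optimize over states and then over weights, undo the
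conjugation by a subspace transformation, and minimize operator norms. Appendices
A--C contain eleven auxiliary statements.\\ \hline\hline
This paper&Two states, any supports&
Read the bound and its equality case from one identity in the original measurement
operators, and compute two kernels.\\ \hline
\end{tabular}
\caption{Earlier derivations and the present one.}
\label{tab:prior}
\end{table}

The ingredients that we use are known. Replacing a ratio by a parametric difference
is the standard device of fractional programming \cite{dinkelbach}. The number $t$
below is the reciprocal of the non-logarithmic Thompson metric used in \cite{rlw}.
For an invertible average state, the kernel condition of Theorem~\ref{thm:kernel}
appears in \cite[Sec.~III]{fj} and \cite[Sec.~II\,A]{herzog15} as a consequence of
the multiplier equations. Its one-outcome version is the complementary slackness
condition of \cite{lee}. What we contribute is a direct proof of that condition and
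a short deduction of the theorems of \cite{gg} from it.

\textit{Contributions:} For two states in finite dimension, with positive priors,
the argument is simplified in three places.
\begin{enumerate}
\item \textbf{One inequality in place of two optimizations.}
The shortest earlier argument that we know, that of
\cite[Secs.~II and IV]{herzog09}, optimizes first over normalized operators and
then over their weights. So does \cite{gg}, and each stage has its own equality
case. We use only $\tr(AB)\ge0$ for $A,B\ge0$. This step needs no multipliers,
inverses, eigenbases or case distinctions, and it covers USD as well.

\item \textbf{No subspace transformation.}
For singular states, an optimal operator can have components outside their support,
including off-diagonal blocks. These lie outside the setting of
\cite{fj,herzog09,herzog15}, and \cite{gg} recovers them in its Appendix~B. Here
Theorem~1 of \cite{gg} and the subspaces in its Theorem~2 are two ways of writing
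the same kernel.

\item \textbf{Acceptance without norm minimization.}
The closed-form maxima hold because a measurement operator is bounded by the
projector onto any subspace that supports it. The remaining case follows by
conjugating the constraint $\Lr+\Ls\le\I$.
\end{enumerate}
One statement of \cite{gg} needs a small correction. For singular states of equal
support at the critical prior, its parameterized list misses some error-minimizing
measurements. We prove the complete list and explain the difference in
Remark~\ref{rem:boundary}. None of our proofs relies on a result of the cited papers.

\textit{Notation:} Operators act on a finite-dimensional Hilbert space with identity
$\I$. For $\nu\ge0$, $\Pi_\nu$ is the projector onto the range $\ran\nu$, and
negative powers of $\nu$ are taken on that range and are zero on $\ker\nu$. For a
projector $K$, $\cP(K)$ is the set of positive semidefinite operators with range in
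$\ran K$, and $\cS(K)$ is its subset of trace one. In particular, $\cP(0)=\{0\}$.
The largest and the smallest nonzero eigenvalues of
$\nu_2^{-1/2}\nu_1\nu_2^{-1/2}$ are $R_{\max}(\nu_1,\nu_2)$ and
$R_{\min}(\nu_1,\nu_2)$. The operator norm is $\|\cdot\|_\infty$, and the label $x$
stands for either $\rho$ or $\sigma$.

\textit{Organization:} Section~\ref{sec:model} sets up the problem, and
Section~\ref{sec:kernel} proves the kernel condition. Section~\ref{sec:equal}
treats equal supports and recovers \cite[Theorems 1--4]{gg}.
Section~\ref{sec:unequal} treats unequal supports and recovers
\cite[Theorems 5--7]{gg}. Section~\ref{sec:conclusion} concludes. The Appendix
proves the three textbook facts (L1)--(L3) used along the way.

\section{System Model}\label{sec:model}

The states $\rho$ and $\sigma$ are prepared with probabilities $p_\rho,p_\sigma>0$,
where $p_\rho+p_\sigma=1$. A measurement is specified by a pair
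$\Lambda=\{\Lr,\Ls\}$ of positive semidefinite operators with $\Lr+\Ls\le\I$. The
outcome $\Lambda_x$ declares the state $x$, and $\I-\Lr-\Ls$ is inconclusive. The
\emph{acceptances} for the two states are
\[
A_\rho(\Lambda)=\tr((\Lr+\Ls)\rho),\qquad
A_\sigma(\Lambda)=\tr((\Lr+\Ls)\sigma).
\]
The probabilities of a wrong answer and of any answer are, respectively,
\[
W=p_\sigma\tr(\Lr\sigma)+p_\rho\tr(\Ls\rho),\qquad
N=p_\rho A_\rho(\Lambda)+p_\sigma A_\sigma(\Lambda).
\]
The \emph{postselected symmetric error} is $e(\Lambda)=W/N$. It is defined on the
set $\cO$ of all pairs of positive semidefinite operators with $N>0$. We write
$\cM$ for the set of measurements in $\cO$.

\begin{definition}[Minimum error and error-minimizing measurements]
\[
e_s=\inf_{\Lambda\in\cM}e(\Lambda),\qquad
\cE_s=\{\Lambda\in\cM:e(\Lambda)=e_s\}.
\]
\end{definition}

\begin{definition}[Maximum acceptance]
For each state $x$, $A_x^s=\max_{\Lambda\in\cE_s}A_x(\Lambda)$.
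\end{definition}

The proofs below also show that $\cE_s$ is nonempty and that these maxima exist.

\section{The Error-Minimizing Condition for Arbitrary Supports}\label{sec:kernel}

For $u\ge0$, put
\[
D_\rho(u)=p_\sigma\sigma-u\,p_\rho\rho,\qquad
D_\sigma(u)=p_\rho\rho-u\,p_\sigma\sigma,
\]
and let
\begin{equation}\label{eq:t}
t=\max\{u\ge0: D_\rho(u)\ge0\text{ and }D_\sigma(u)\ge0\}.
\end{equation}
The maximum exists: the set is closed and contains $0$, and it lies in $[0,1]$
because the two traces add up to $1-u$.

\begin{theorem}\label{thm:kernel}
Every $\Lambda\in\cO$ satisfies $e(\Lambda)\ge e_s=t/(1+t)$. Equality holds if and
only if
\begin{equation}\label{eq:kernel}
\ran\Lr\subseteq\ker D_\rho(t)\quad\text{and}\quad
\ran\Ls\subseteq\ker D_\sigma(t).
\end{equation}
\end{theorem}

\begin{proof}
Since $N-W=p_\rho\tr(\Lr\rho)+p_\sigma\tr(\Ls\sigma)$, every pair satisfies
\begin{equation}\label{eq:identity}
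(1+u)W-uN=\tr(\Lr D_\rho(u))+\tr(\Ls D_\sigma(u)).
\end{equation}
At $u=t$, both traces are nonnegative, and both vanish exactly when
\eqref{eq:kernel} holds, by (L1). Thus $e(\Lambda)\ge t/(1+t)$ on $\cO$, with
equality exactly under \eqref{eq:kernel}.

If $u>t$, then $\langle v|D_x(u)|v\rangle<0$ for some $x$ and some unit vector $v$.
Take $\Lambda_x=|v\rangle\langle v|$ and let the other operator be zero. Then
\eqref{eq:identity} is negative, so $N>0$ and $e_s\le e(\Lambda)<u/(1+u)$. Letting
$u\downarrow t$ gives $e_s=t/(1+t)$.
\end{proof}

\begin{example}
Take the qubit states of \cite[Example 2]{gg} with equal priors:
\[
\rho=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\sigma=\frac14\begin{pmatrix}3&0\\0&1\end{pmatrix}.
\]
Both determinants $\det D_x(u)$ are proportional to $3u^2-8u+3$, so
$t=(4-\sqrt7)/3$. The kernels of $D_\rho(t)$ and $D_\sigma(t)$ are spanned by
$(1,2+\sqrt7)$ and $(1,2-\sqrt7)$. A measurement in $\cM$ is therefore error
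minimizing exactly when $\Lr$ and $\Ls$ are multiples of the respective projectors.
\end{example}

\section{Case: Equal Supports, $\Pi_\rho=\Pi_\sigma$}\label{sec:equal}

We first compute the two kernels, then list the measurements that they allow, and
finally maximize the acceptance.

\subsection{Characterization and construction of the error-minimizing measurements}

The operator $X=\sigma^{-1/2}\rho\sigma^{-1/2}$ is positive definite on
$\ran\sigma$, and $\rho=\sigma^{1/2}X\sigma^{1/2}$. Let $\T^{\max}$ and $\T^{\min}$
be its spectral projectors for the eigenvalues $R_+=R_{\max}(\rho,\sigma)$ and
$R_-=R_{\min}(\rho,\sigma)$. Put
\[
\PP^{\max}=\Pi_{\sigma^{-1/2}\T^{\max}\sigma^{-1/2}},\qquad
\PP^{\min}=\Pi_{\sigma^{-1/2}\T^{\min}\sigma^{-1/2}}.
\]
The three cases of \cite{gg} compare $\xi_\rho=R_{\max}(p_\rho\rho,p_\sigma\sigma)$
with $\xi_\sigma=R_{\max}(p_\sigma\sigma,p_\rho\rho)$. In each case we define
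projectors $\T_x$ and $\PP_x$ as follows:
\[
\begin{array}{c|c|cc|cc}
\text{Case}&\text{Condition}&\T_\rho&\T_\sigma&\PP_\rho&\PP_\sigma\\ \hline
\cC1&\xi_\rho>\xi_\sigma&\T^{\max}&0&\PP^{\max}&0\\
\cC2&\xi_\rho<\xi_\sigma&0&\T^{\min}&0&\PP^{\min}\\
\cC3&\xi_\rho=\xi_\sigma&\T^{\max}&\T^{\min}&\PP^{\max}&\PP^{\min}
\end{array}
\]
Case $\cC3$ occurs at a single \emph{critical prior}, given by
$(p_\rho/p_\sigma)^2=R_{\max}(\sigma,\rho)/R_{\max}(\rho,\sigma)$.

\begin{theorem}[{cf.\ \cite[Theorems 1 and 2]{gg}}]\label{thm:main}
Let $\Pi_\rho=\Pi_\sigma$ and $\Lambda\in\cO$. Then
$e(\Lambda)\ge e_s=(1+\max\{\xi_\rho,\xi_\sigma\})^{-1}$, and the following are
equivalent:
\begin{enumerate}
\item[(i)] $e(\Lambda)=e_s$;
\item[(ii)] $\sigma^{1/2}\Lambda_x\sigma^{1/2}\in\cP(\T_x)$ for $x=\rho,\sigma$;
\item[(iii)] $\Lambda_x\in\cP(\I-\Pi_\sigma+\PP_x)$ for $x=\rho,\sigma$.
\end{enumerate}
\end{theorem}

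\begin{proof}
We have
\[
D_\rho(u)=\sigma^{1/2}(p_\sigma\I-u\,p_\rho X)\sigma^{1/2},\qquad
D_\sigma(u)=\sigma^{1/2}(p_\rho X-u\,p_\sigma\I)\sigma^{1/2}.
\]
Regard the middle factors as operators on $\ran\sigma$, where $\sigma^{1/2}$ is
invertible. The first formula shows that $D_\rho(u)\ge0$ if and only if
$u\le p_\sigma/(p_\rho R_+)=1/\xi_\rho$. Exchanging the states, $D_\sigma(u)\ge0$
if and only if $u\le1/\xi_\sigma$. Hence $t=1/\max\{\xi_\rho,\xi_\sigma\}$, and
Theorem~\ref{thm:kernel} gives the bound and the value of $e_s$.

Each middle factor is positive definite below its threshold $1/\xi_x$. At the
threshold, the kernel of the first is $\ran\T^{\max}$ and that of the second is
$\ran\T^{\min}$. At $u=t$, their kernels are therefore $\ran\T_\rho$ and
$\ran\T_\sigma$, and so
\begin{equation}\label{eq:two}
\ker D_x(t)=\{v:\sigma^{1/2}v\in\ran\T_x\}
=\ker\sigma\oplus\sigma^{-1/2}\ran\T_x.
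\end{equation}
The second equality holds because, for $w\in\ran\sigma$, the solutions of
$\sigma^{1/2}v=w$ form the set $\sigma^{-1/2}w+\ker\sigma$.

By Theorem~\ref{thm:kernel}, (i) says that $\ran\Lambda_x$ lies in the space
\eqref{eq:two} for both $x$. By (L2),
$\sigma^{1/2}\ran\Lambda_x=\ran(\sigma^{1/2}\Lambda_x\sigma^{1/2})$ and
$\sigma^{-1/2}\ran\T_x=\ran\PP_x\subseteq\ran\sigma$. Thus the first description in
\eqref{eq:two} turns (i) into (ii), and the second turns it into (iii).
\end{proof}

To construct the measurements, it remains to normalize the operators in (iii). Let
\[
\psi_{\max}\in\cS(\I-\Pi_\sigma+\PP^{\max}),\qquad
\psi_{\min}\in\cS(\I-\Pi_\sigma+\PP^{\min})
\]
range over the states for which the denominators in
\[
G_\rho=\frac{\psi_{\max}}{\tr(\psi_{\max}\sigma)},\qquad
G_\sigma=\frac{\psi_{\min}}{\tr(\psi_{\min}\sigma)}
\]
are nonzero. Table~\ref{tab:families} defines three families of measurements. In
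this section, the projector $\Pi_{\rho+\sigma}$ in the table equals $\Pi_\sigma$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c||c|c|c|l|}
\hline
Family&$c_r$&$\Lr$&$\Ls$&Constraints\\ \hline\hline
$\cE^1$&$1$&$cG_\rho$&in $\cP(\I-\Pi_{\rho+\sigma})$&
$0<c\le\|G_\rho\|_\infty^{-1}$, \ $\Ls\le\I-\Lr$\\ \hline
$\cE^2$&$0$&in $\cP(\I-\Pi_{\rho+\sigma})$&$cG_\sigma$&
$0<c\le\|G_\sigma\|_\infty^{-1}$, \ $\Lr\le\I-\Ls$\\ \hline
$\cE^3$&in $(0,1)$&$c\,c_rG_\rho$&$c(1-c_r)G_\sigma$&
$0<c\le\|c_rG_\rho+(1-c_r)G_\sigma\|_\infty^{-1}$\\ \hline
\end{tabular}
\caption{Measurements that declare only $\rho$, only $\sigma$, or both states.}
\label{tab:families}
\end{table}

\begin{theorem}[{cf.\ \cite[Theorems 2 and 3]{gg}}]\label{thm:param}
Let $\Pi_\rho=\Pi_\sigma$. The set $\cE_s$ is $\cE^1$ in case $\cC1$, $\cE^2$ in
case $\cC2$, and the disjoint union $\cE^1\cup\cE^2\cup\cE^3$ in case $\cC3$. Each
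$\Lambda\in\cE_s$ determines the parameters in its row of
Table~\ref{tab:families} uniquely, and
\begin{equation}\label{eq:acc}
A_\sigma(\Lambda)=c,\qquad A_\rho(\Lambda)=c\,\bigl(c_rR_++(1-c_r)R_-\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Consider a pair satisfying (iii), with weights $a=\tr(\Lr\sigma)$ and
$b=\tr(\Ls\sigma)$. By (L1), the positive semidefinite operators of weight zero are
exactly those in $\cP(\I-\Pi_\sigma)$, and they also annihilate $\rho$. Hence $N>0$
means $a+b>0$. Moreover, (iii) forces $b=0$ in $\cC1$ and $a=0$ in $\cC2$.

If $a>0$, then $\Lr=aG_\rho$ for exactly one $\psi_{\max}$, namely $\Lr/\tr\Lr$.
Likewise, $\Ls=bG_\sigma$ for exactly one $\psi_{\min}$ if $b>0$. With $c=a+b$ and
$c_r=a/c$, the possibilities $b=0$, $a=0$ and $ab>0$ are the three rows of the
table, whose constraints restate $c>0$ and $\Lr+\Ls\le\I$. Conversely, every pair
listed for the case at hand satisfies (iii) and has weights $c\,c_r$ and
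$c(1-c_r)$.

Finally, (ii) gives $\tr(\Lr\rho)=\tr(\sigma^{1/2}\Lr\sigma^{1/2}X)=R_+a$, and in
the same way $\tr(\Ls\rho)=R_-b$. This proves \eqref{eq:acc}.
\end{proof}

\begin{remark}[The boundary in case $\cC3$]\label{rem:boundary}
We read \cite[Theorem 2]{gg} with the implicit requirements that $c>0$ and that the
denominators are nonzero. In case $\cC3$, it lists the row $\cE^3$ with
$c_r\in[0,1]$. This agrees with Theorem~\ref{thm:param} when $\sigma$ is
invertible. Otherwise it misses the members of $\cE^1$ and $\cE^2$ whose operator
of weight zero is nonzero. For example, take $\rho=\diag(2/3,1/3,0)$ and
$\sigma=\diag(1/3,2/3,0)$ with equal priors. The measurement $\Lr=\diag(1,0,0)$,
$\Ls=\diag(0,0,1)$ attains $e_s=1/3$. It has $c_r=1$ but $\Ls\neq0$. The omission
does not affect any acceptance value.
\end{remark}

\subsection{Maximum acceptance of the error-minimizing measurements}

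For $\nu\ge0$ and $r\in[0,1]$, define, as in \cite{gg},
\[
\Upsilon(\nu,r)=\max\bigl\{c\ge0:\ c\,(r\phi_1+(1-r)\phi_2)\le\nu
\text{ for some }\phi_1\in\cS(\T^{\max}),\ \phi_2\in\cS(\T^{\min})\bigr\}.
\]
Since $c\le\tr\nu$, the feasible tuples $(c,r,\phi_1,\phi_2)$ form a compact set.
We do not require $\T^{\max}$ and $\T^{\min}$ to be orthogonal, so $\rho=\sigma$ is
allowed.

\begin{theorem}[{cf.\ \cite[Theorem 4]{gg}}]\label{thm:acc}
Let $\Pi_\rho=\Pi_\sigma$. The maximum acceptances are
\begin{align*}
\cC1:\quad&A_\sigma^s=\tr(\PP^{\max}\sigma),&
&A_\rho^s=R_+\tr(\PP^{\max}\sigma);\\
\cC2:\quad&A_\sigma^s=\tr(\PP^{\min}\sigma),&
&A_\rho^s=R_-\tr(\PP^{\min}\sigma);\\
\cC3:\quad&A_\sigma^s=\max_{r\in[0,1]}\Upsilon(\sigma,r),&
&A_\rho^s=\max_{r\in[0,1]}\bigl(rR_++(1-r)R_-\bigr)\Upsilon(\sigma,r).
\end{align*}
In case $\cC3$, we also have
$\Upsilon(\sigma,r)=\Upsilon(\sigma^{1/2}Q\sigma^{1/2},r)$, where
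$Q=\Pi_{\PP^{\max}+\PP^{\min}}$. Thus the two expressions used in \cite{gg} agree.
\end{theorem}

\begin{proof}
In case $\cC1$, (iii) and (L3) give $\Lr\le\I-\Pi_\sigma+\PP^{\max}$. Hence
$c=\tr(\Lr\sigma)\le\tr(\PP^{\max}\sigma)$. The bound is positive, and the
measurement $\{\PP^{\max},0\}\in\cE_s$ attains it. Now apply \eqref{eq:acc}. Case
$\cC2$ is the same, with $\{0,\PP^{\min}\}$.

In case $\cC3$, let $\Lambda\in\cE_s$ have parameters $c$ and $c_r=r$. By (ii),
\begin{equation}\label{eq:phi}
\sigma^{1/2}\Lr\sigma^{1/2}=c\,r\,\phi_1,\qquad
\sigma^{1/2}\Ls\sigma^{1/2}=c(1-r)\phi_2
\end{equation}
for some $\phi_1\in\cS(\T^{\max})$ and $\phi_2\in\cS(\T^{\min})$. Conjugating
$\Lr+\Ls\le\I$ by $\sigma^{1/2}$ shows that $(c,r,\phi_1,\phi_2)$ is feasible for
$\nu=\sigma$. Conversely, given such a feasible tuple with $c>0$, put
\[
\Lr=c\,r\,\sigma^{-1/2}\phi_1\sigma^{-1/2},\qquad
\Ls=c(1-r)\,\sigma^{-1/2}\phi_2\sigma^{-1/2}.
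\]
Then $\Lr+\Ls\le\Pi_\sigma$ and \eqref{eq:phi} holds, so $\Lambda\in\cE_s$, with
parameters $c$ and $r$. Small $c>0$ is feasible for every $r$, because
$\phi_1,\phi_2\le\Pi_\sigma$. The formulas now follow from \eqref{eq:acc}, and the
maxima exist by compactness.

For the measurement just constructed, $\Lr+\Ls$ has range in $\ran Q$. By (L3),
$\Lr+\Ls\le Q$, so the same tuple is feasible for $\nu=\sigma^{1/2}Q\sigma^{1/2}$.
Since $\sigma^{1/2}Q\sigma^{1/2}\le\sigma$, the two values of $\Upsilon$ coincide.
\end{proof}

\section{Case: Unequal Supports, $\Pi_\rho\neq\Pi_\sigma$}\label{sec:unequal}

Here Theorem~\ref{thm:kernel} reduces to the usual condition for USD
\cite{rudolph}. We use Table~\ref{tab:families} again, now with
\[
G_\rho=\frac{\psi_\rho}{\tr(\psi_\rho\rho)},\quad\psi_\rho\in\cS(\I-\Pi_\sigma),
\qquad
G_\sigma=\frac{\psi_\sigma}{\tr(\psi_\sigma\sigma)},\quad
\psi_\sigma\in\cS(\I-\Pi_\rho).
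\]
The denominators must be nonzero. A family is empty if a state that it requires
does not exist.

\begin{theorem}[{cf.\ \cite[Theorems 5--7]{gg}}]\label{thm:usd}
Let $\Pi_\rho\neq\Pi_\sigma$. Then $e_s=0$ and
\[
\cE_s=\{\Lambda\in\cM:\Lr\in\cP(\I-\Pi_\sigma),\ \Ls\in\cP(\I-\Pi_\rho)\}
=\cE^1\cup\cE^2\cup\cE^3.
\]
On this set, $A_\rho(\Lambda)=c\,c_r$ and $A_\sigma(\Lambda)=c(1-c_r)$. The two
maxima, taken separately, are
\[
A_\rho^s=1-\tr(\Pi_\sigma\rho),\qquad A_\sigma^s=1-\tr(\Pi_\rho\sigma).
\]
\end{theorem}

\begin{proof}
If $t>0$, the inequalities in \eqref{eq:t} force $\ker\rho=\ker\sigma$. Hence
$t=0$. The kernels in \eqref{eq:kernel} are then $\ker\sigma$ and $\ker\rho$, which
gives $e_s=0$ and the first description of $\cE_s$.

On this set, the acceptances are $a=\tr(\Lr\rho)$ and $b=\tr(\Ls\sigma)$, and
$a+b>0$. By (L1), $a=0$ exactly when $\Lr\in\cP(\I-\Pi_{\rho+\sigma})$. Otherwise
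$\Lr=aG_\rho$ with $\psi_\rho=\Lr/\tr\Lr$. The same holds for $b$ and $\Ls$. Setting
$c=a+b$ and $c_r=a/c$ gives the three rows and their acceptances. Conversely, every
row satisfies the first description.

By (L3), $\Lr\le\I-\Pi_\sigma$ and $\Ls\le\I-\Pi_\rho$, so the stated maxima are
upper bounds. If the first is positive, $\{\I-\Pi_\sigma,0\}$ lies in $\cE_s$ and
attains it. If the second is positive, $\{0,\I-\Pi_\rho\}$ does the same. At least
one is positive because the supports differ. So $\cE_s$ is nonempty, and any of its
members attains a bound that equals zero.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For two finite-dimensional states with positive priors, identity
\eqref{eq:identity} yields both the minimum postselected symmetric error and all
measurements that attain it. The three equal-support cases of \cite{gg} record
which of the two inequalities in \eqref{eq:t} is tight, and USD is the case $t=0$.
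The parameterization is a normalization of operators on the resulting kernels, and
the closed-form maxima of the acceptance are attained by projectors. For equal
supports at the critical prior, the maximum acceptance remains an optimization
problem, as it is in \cite{gg}.

\appendix[Three facts about positive semidefinite operators]

Let $A,B\ge0$, let $M$ be any operator, and let $K$ be a projector.

\medskip\noindent
\textbf{(L1)} \emph{$\tr(AB)\ge0$, with equality if and only if
$\ran A\subseteq\ker B$.}
Indeed, $\tr(AB)=\tr(Y^\dagger Y)$ with $Y=B^{1/2}A^{1/2}$. If this vanishes, then
$Y=0$ and $BA=0$. The converse is immediate.

\medskip\noindent
\textbf{(L2)} \emph{$\ran(MAM^\dagger)=M\ran A$.}
Apply $\ran(YY^\dagger)=\ran Y$ to $Y=MA^{1/2}$ and to $Y=A^{1/2}$.

\medskip\noindent
\textbf{(L3)} \emph{If $A\in\cP(K)$ and $A\le\I$, then $A\le K$.}
Indeed, $A=KAK\le K\I K=K$.

\end{document}
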